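# Limits of convex reformulation with matrix inequalities of bounded order for quadratic programs in two integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a quadratic function of two integer variables that range from $0$ to $u$. The reformulation of Billionnet, Elloumi and Lambert describes the products of these variables by $O(\log u)$ linear inequalities and then convexifies the objective optimally. We ask how much can be gained from stronger constraints that are still independent of the objective. We allow arbitrary auxiliary variables and arbitrary linear matrix inequalities of order at most a fixed $d$.

We prove that, for some $c=c(d)>0$ and all large $u$, every such system with at most $u^c$ inequalities leaves a convex instance of optimal value $1/4$ whose best bound is at most $u^{-1/2}$. Hence the convex hull of the points $(x,xx^T)$ needs a number of such inequalities that is exponential in the bit length of $u$. For one variable, $O(\log u)$ linear inequalities are known to suffice.

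**Key words:** Integer quadratic programming, convex reformulation, extended formulations, semidefinite programming, lower bounds

## 1 Introduction

We study the following program, where $Q$ is a symmetric matrix:

$$(QP)\begin{cases}\min\ f(x)=\langle Q,xx^T\rangle+l^Tx+l_0\\ \text{s.t.}\quad x\in\{0,\dots,u\}^n\end{cases}$$

Billionnet, Elloumi and Lambert [4] solve this program, with quadratic constraints as well, by convex reformulation. They introduce a matrix $Y$ of product variables and enforce $Y=xx^T$ through binary expansions and $O(n^2\log u)$ linear constraints. They then replace $f$ by

$$f_S(x,Y)=\langle S,xx^T\rangle+\langle Q-S,Y\rangle+l^Tx+l_0,\qquad S\succeq0 .$$

They show that the best $S$ gives the bound of a semidefinite relaxation with McCormick inequalities. Further progress within this scheme must therefore come from the constraints on $(x,Y)$. Ideal constraints would describe the polytope

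$$H_{n,u}=\operatorname{conv}\{(x,xx^T):x\in\{0,\dots,u\}^n\}.$$

Valid inequalities for such sets are studied in [8, 9, 10].

Several facts suggest that $H_{2,u}$ might have a short description. For two binary variables, the McCormick inequalities give the hull. For two continuous variables, it is enough to add one matrix inequality of order three [1]. The polytope $H_{1,u}$ has an extended formulation with $O(\log u)$ linear inequalities [5]. Finally, $(QP)$ is solvable in polynomial time for $n=2$ [11].

The known lower bounds do not settle the question. Those for the cut polytope and for constraint satisfaction problems need a growing number of variables. This holds for linear formulations [15], for matrix inequalities of fixed order [14], and for general semidefinite formulations [19, 20]. In fixed dimension, polynomial lower bounds are known for generic polytopes and for polytopes obtained by counting [6, 16, 17], but these arguments do not apply to a prescribed polytope. The obstructions of [2, 13] concern non-polyhedral cones. The closest model is that of Fawzi and Parrilo [14], which we adopt.

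In this paper, we show that $H_{2,u}$ needs $u^{\Omega(1)}$ matrix inequalities of any fixed order, and that smaller systems close almost none of the gap on some convex instance. The main step is a structure theorem. On a small square of lines in the plane, one change of basis that is *polynomial in the line* normalizes an arbitrary matrix function of fixed order along almost all these lines.

Section 2 defines the relaxations and states the results. Section 3 studies averages along lines. Section 4 gives a condition under which a function of lines is close to a polynomial. Section 5 proves the structure theorem, and Section 6 derives the lower bound. Section 7 concludes.

**Notation.** For a vector or a matrix, $|\cdot|$ is the largest absolute value of an entry and $\|\cdot\|$ is the Euclidean (Frobenius) norm. Lebesgue measure is written $\operatorname{meas}$. We put $\Delta_\tau F(y)=F(y+\tau)-F(y)$ and $U=[0,1]^2$. All sets and functions are taken measurable.

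## 2 A general family of strengthened reformulations

We take $n=2$.

**Definition 1.** *A relaxation $\mathcal R$ of type $(m,d)$ consists of linear equations in variables $(x,Y,z)$ and of constraints*

$$L_\nu(x,Y,z)\succeq0,\qquad \nu=1,\dots,m,$$

*where each $L_\nu$ is an affine map into the symmetric matrices of order at most $d$. For each $p\in\{0,\dots,u\}^2$, some point $(p,pp^T,z)$ must be feasible. We denote by $v_{\mathcal R}(f)$ the infimum of $\langle Q,Y\rangle+l^Tx+l_0$ over $\mathcal R$.*

The real coefficients and the number of variables $z$ are unrestricted. The continuous relaxation of the linearization in [4] has type $(O(\log u),1)$. A convex quadratic or second-order cone constraint on $r$ variables can be written with $O(r)$ inequalities of order two. Any fixed level of the moment hierarchy in $x_1,x_2$ is also covered.

Our instances are the convex functions

$$f_{A,B}(x)=\left(x_2-Ax_1-B-\tfrac12\right)^2,\qquad A,B\in\mathbb Z .$$

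**Theorem 1.** *For every $d$ there are $c>0$ and $u_0$ with the following property. Let $u\ge u_0$, and let $\mathcal R$ be a relaxation of type $(m,d)$ with $m\le u^c$. Then there are integers $|A|,|B|\le u$ such that*

$$\min_{x\in\{0,\dots,u\}^2}f_{A,B}(x)=\tfrac14\qquad\text{and}\qquad v_{\mathcal R}(f_{A,B})\le u^{-1/2}.$$

The proof occupies Sections 3 to 6. We first draw two consequences.

**Corollary 1.** *After a change of $c$ and $u_0$, the instance in Theorem 1 can be chosen so that the infimum of $f_S$ over $\mathcal R$ is at most $u^{-1/2}$ for every $S\succeq0$.*

*Proof.* Add to $\mathcal R$ the constraint $Y\succeq xx^T$, which is a matrix inequality of order three, and apply Theorem 1. Under this constraint, $f_S(x,Y)\le\langle Q,Y\rangle+l^Tx+l_0$. □

Both statements extend to $n>2$: add the equations $x_i=0$ and $y_{ij}=0$ for $i\ge3$.

**Corollary 2.** *For fixed $d$ and large $u$, every extended formulation of $H_{2,u}$ by matrix inequalities of order at most $d$ has more than $u^c$ of them. On the other hand, $O(u\log u)$ linear inequalities suffice.*

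*Proof.* An exact formulation gives the value $1/4$ in Theorem 1. For the upper bound, fix each value of $x_1$, use the formulation of [5] for $x_2$, and form the convex hull of the union as in [3]. □

The constraints must be independent of the objective for such a result to hold, since the single split inequality [8, 10] obtained by linearizing $f_{A,B}\ge1/4$ closes the gap of one instance. The matrix $S$ may depend on the objective in any way.

## 3 Averages along lines

### 3.1 Parameters, fields and colourings

Fix $d$ and put $q=2d^2$. Let $\theta$ be the smallest power of $1/2$ with $2\theta^{-4000d^3}\le u$. We set

$$\lambda=\theta^{12q},\quad w=\theta^{100q},\quad X=w^{-2d},\quad \Lambda=X^{10},\quad \eta=u^{-3},\quad K=u^{4c}.$$

Thus $2\Lambda\le u$ and $\Lambda=\Theta(u)$.

Implied constants depend only on $d$, unless stated otherwise. Finitely many exponents of the form $K^{O(1)}$ will occur, and none depends on $c$. We choose $c$ last, so that $\theta$ is smaller than all the required powers of $1/K$. We then take $u$ large, so that constants and $\log u$ are at most $K^{1/10}$.

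From now on $x$ and $y$ are scalars. A *line* is a pair $\ell=(a,b)$, which stands for $y=ax+b$. The abscissa $x$ is uniform on $\mathcal X=\{0,1/X,\dots,1-1/X\}$.

A *field* of degree $D$ is a matrix-valued function $F(a,x,y)$ that is a polynomial of degree at most $D$ in $a$. No smoothness in $(x,y)$ is assumed. Its value at abscissa $x$ on $\ell$ is $F[\ell,x]=F(a,x,ax+b)$. If $P(a,b)$ is a polynomial matrix, then $FP$ denotes the field $F(a,x,y)P(a,y-ax)$. Thus $(FP)[\ell,x]=F[\ell,x]P(\ell)$.

A *cell* is a square of a regular subdivision of $U$. To *rescale* the cell $(a_0,b_0)+\epsilon U$, we substitute

$$(a,b)=(a_0,b_0)+\epsilon(a',b'),\qquad y=a_0x+b_0+\epsilon y'.$$

The cell becomes $U$, and fields remain fields of the same degree.

A *colouring of complexity $N$* is a function $\chi(a,x,y)$ with at most $N$ values which, for each $(x,y)$, is piecewise constant in $a$ with at most $N$ break points. We write $\mu_\ell$ for the law of $\chi(a,x,ax+b)$.

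For a field with at most $q$ entries $F_i$, its *colour* is the list of the signs of $F_i-j\theta$, over all $i$ and all integers $|j|\le(d+1)/\theta$. For bounded degree, this colouring has complexity $O(\theta^{-q})$. The colour determines which entries lie in $[-1,1]$, and it determines each entry in $[-d-1,d+1]$ up to $\theta$.

### 3.2 Two smoothing estimates

The next two lemmas are forms of the classical $L^2$ smoothing property of the Radon transform [21]. A related mixing property of points and lines is used in communication complexity in [18].

**Lemma 1.** *Let $\chi$ have complexity $N$, let $1/X\le\epsilon\le1$, and let $|a'|\le\epsilon$. Let $(x,t,s)$ be random, with $x$ uniform on $\mathcal X$, $|t-x|\le\epsilon$ and $|s|\le\epsilon$. Assume that either $t=x$ or $t$ is uniform on $[0,1]$. If $\mu'_\ell$ is the law of $\chi(a+a',x,at+b+s)$, then*

$$\int_U\|\mu'_\ell-\mu_\ell\|_1\,d\ell=O(N\epsilon^{1/6}).$$

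*Proof.* Cut the range of $a$ into $O(\epsilon^{-1/6})$ intervals of length at most $\epsilon^{1/6}$. In both laws, replace the first argument of $\chi$ by the left end $a_0$ of the interval containing $a$. The colour changes only if $a$ is within $2\epsilon^{1/6}$ of a break point. For fixed $(x,t,s)$, the map $(a,b)\mapsto(a,at+b+s)$ preserves measure, and the heights lie in $[-1,3]$. The replacement therefore costs $O(N\epsilon^{1/6})$.

Fix $a_0$ and a colour. Let $g(x,y)$ be its indicator, restricted to $y\in[-1,3]$. It suffices to show that $\mathbb E\,g(x,at+b+s)-\mathbb E\,g(x,ax+b)$ has norm $O(\epsilon^{1/3})$ in $L^2([0,1]\times\mathbb R)$. Its Fourier transform in $b$ is

$$\mathbb E\left[\hat g(x,\xi)\left(e^{2\pi i\xi(at+s)}-e^{2\pi i\xi ax}\right)\right].$$

For $|\xi|\le\epsilon^{-2/3}$, the squared modulus is $O(\epsilon^{2/3})\,\mathbb E|\hat g(x,\xi)|^2$.

For larger $|\xi|$ we bound the two terms separately. Take $\psi\ge0$ with $\psi\ge1$ on $[0,1]$ and with $\hat\psi$ bounded and supported in $[-1,1]$. For any random variable $h$ and an independent copy $(h',t')$ of $(h,t)$,

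$$\int_0^1\left|\mathbb E\,he^{2\pi i\xi at}\right|^2da\le\mathbb E\left[|h||h'|\,|\hat\psi(\xi(t'-t))|\right]=O\!\left(\frac1{|\xi|}+\frac1X\right)\mathbb E|h|^2 .$$

The same holds with $x$ in place of $t$. The factor is again $O(\epsilon^{2/3})$, and Plancherel's identity concludes the proof. □

For a cell $\Omega$ of side $w$, let $\mu_\Omega$ be the mean of $\mu_\ell$ over $\Omega$. Let $\Omega^+$ be the union of $\Omega$ and its translates by $(0,\pm w)$. A displacement $(v_1,v_2)$ of the line corresponds in Lemma 1 to $t=x$, $a'=v_1$ and $s=v_1x+v_2$. Averaging over displacements of size $O(w)$ gives

$$\mathbb E_\Omega\,\mathbb E_{\ell\in\Omega^+}\|\mu_\ell-\mu_\Omega\|_1=O(Nw^{1/6}).\tag{1}$$

**Lemma 2.** *Let $Z\subset[-2,2]^j\times[-2,2]^j$, and put $\pi_t(\mathbf y)=\operatorname{meas}\{\mathbf a:(\mathbf a,\mathbf y-t\mathbf a)\in Z\}$. Then, with a constant depending on $j$,*

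$$\int_0^1\!\!\int|\pi_t(\mathbf y+\mathbf v)-\pi_t(\mathbf y)|^2\,d\mathbf y\,dt=O(|\mathbf v|).$$

*Proof.* Let $F(\mathbf a,\xi)$ be the Fourier transform of $1_Z$ in its second argument. Then $\hat\pi_t(\xi)=\int F(\mathbf a,\xi)e^{-2\pi it\xi\cdot\mathbf a}d\mathbf a$. Integrate first over the hyperplanes orthogonal to $\xi$. Plancherel's identity in $t$ and the Cauchy–Schwarz inequality give

$$\int|\hat\pi_t(\xi)|^2dt=O(1/|\xi|)\int|F(\mathbf a,\xi)|^2d\mathbf a .$$

Multiply by $|e^{2\pi i\xi\cdot\mathbf v}-1|^2=O(|\xi||\mathbf v|)$ and integrate in $\xi$. □

## 4 A rigidity result for functions of lines

We use two classical inequalities.

- *Remez inequality* [7]. Let a polynomial of degree $D$ have absolute value at most $\delta$ on a fraction $\epsilon$ of a cube in $\mathbb R^j$. Then its absolute value is at most $(4j/\epsilon)^D\delta$ on the cube.
- *Whitney inequality* [23]. Let $F$ be bounded on an interval, with $|\Delta_\tau^nF(y)|\le\delta$ whenever the points involved lie in the interval. Then $F$ is uniformly within $C_n\delta$ of a polynomial of degree less than $n$.

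### 4.1 Finite differences that are usually small

The following lemma is the self-correction argument of [12, 22], written for an interval. Its constants depend on $n$.

**Lemma 3.** *Let $F:\mathbb R\to\mathbb R$, and let $\epsilon$ be small enough in terms of $n$. Suppose that, for each $|\tau|\le1$, we have $|\Delta^n_\tau F(y)|\le\delta$ for all $y\in[-1,1]$ outside a set of measure $\epsilon$. Then $F$ is within $O(\delta)$ of a polynomial of degree less than $n$ on $[-\frac1{8n},\frac1{8n}]$, outside a set of measure $2\epsilon$.*

*Proof.* Put $\kappa=1/(4n)$ and

$$T(y,\tau)=F(y)-(-1)^n\Delta^n_\tau F(y)=\sum_{j=1}^n\alpha_jF(y+j\tau).$$

Fix $|y|\le1/2$, and take $\tau,\tau'$ independent and uniform on $[0,\kappa]$. With probability $1-O(\epsilon)$, both $T(y,\tau)$ and $T(y,\tau')$ are within $O(\delta)$ of $\sum_{i,j}\alpha_i\alpha_jF(y+i\tau+j\tau')$. Let $\tilde F(y)$ be the lower median of $T(y,\tau)$. Then $T(y,\tau)=\tilde F(y)+O(\delta)$ with probability $1-O(\epsilon)$. The function $\tilde F$ is bounded, because $F$ is bounded on $[-1,1]$ outside a set of arbitrarily small measure.

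Now fix $|y|,|h|\le\kappa$, and take $\tau,\tau'$ independent and uniform on $[0,\kappa/(n+1)]$. We have

$$\sum_{i=0}^n(-1)^{n-i}\binom niT(y+ih,\tau+i\tau')=\sum_{j=1}^n\alpha_j\Delta^n_{h+j\tau'}F(y+j\tau).$$

With probability $1-O(\epsilon)>0$, the left side is $\Delta_h^n\tilde F(y)+O(\delta)$ and the right side is $O(\delta)$. So the Whitney inequality applies to $\tilde F$ on $[-\kappa/2,\kappa/2]$.

Finally, outside a set of $y$ of measure $2\epsilon$, we have $|F(y)-T(y,\tau)|\le\delta$ for more than half of the $\tau\in[0,\kappa]$. For these $y$, $|F(y)-\tilde F(y)|\le\delta$. □

### 4.2 From many directions to one polynomial

A *probe* is a random triple $(t,R,g)$. Here $t$ is uniform on $[0,1]$, $R$ is a $2d\times k$ matrix with $|R|\le1$, and $g(a,y)\in\mathbb R^{2d}$ is a polynomial of degree at most $D$ in $a$. The dependence of $g$ on $y$ is arbitrary.

**Proposition 1.** *For all $d,k\ge1$ and $D\ge0$ there is $C$ with the following property. Let $0<\zeta<1/C$ and $\delta>0$. Let $\mathcal G\subset U$ have measure at least $\zeta$, let $\Gamma:\mathcal G\to\mathbb R^k$, and consider a probe with $\mathbb E\,R^TR\succeq\zeta I$. Say that $\ell=(a,b)\in\mathcal G$ fails the probe if*

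$$|g(a,at+b)-R\,\Gamma(\ell)|>\delta .$$

*Suppose that the expected measure $\varphi$ of the failing lines is at most $\zeta^C$. Then some polynomial map $P$ of degree at most $C$ satisfies $|\Gamma-P|\le\zeta^{-C}\delta$ on a subset of $\mathcal G$ of measure at least $\zeta^C$.*

*Proof.* Constants in this proof depend on $d,k,D$.

$\diamond$ *Independent probes often determine a vector.* For a unit vector $z$ we have $\mathbb E\|Rz\|^2\ge\zeta$ and $\|Rz\|=O(1)$. So, with probability $\Omega(\zeta)$, some row of $R$ has an inner product of size $\Omega(\sqrt\zeta)$ with $z$. Draw $k$ independent probes, each time taking $z$ orthogonal to the rows already selected. With probability at least $\zeta_0=\zeta^{O(1)}$, we obtain $k$ rows with determinant $\Omega(\zeta^{k/2})$ in absolute value. The stacked matrix of the probes then has a left inverse of norm $\zeta^{-O(1)}$. We say in this case that the probes *span*.

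$\diamond$ *A linear relation holds on many configurations of lines.* Draw $k$ independent probes $(t_i,R_i,g_i)$. Draw $s_i$ uniformly in $[1,2]$ and put $h_i=s_i(1,-t_i)$. Draw nodes $r_{ij}$ uniformly in $[0,1]$, for $0\le j\le D+1$. The *vertices* of the configuration $(\ell,h_1,\dots,h_k)$ are the $N=(D+2)^k$ lines

$$\ell_\omega=\ell+\sum_ir_{i\omega_i}h_i,\qquad\omega\in\{0,\dots,D+1\}^k.$$

For a set $E$ in a bounded region and a bounded vector $h$, Hölder's inequality gives

$$\int\big(\mathbb E_r1_E(\ell+rh)\big)^{D+2}d\ell=\Omega\big((\operatorname{meas}E)^{D+2}\big).$$

We apply it $k$ times, together with Jensen's inequality. For any fixed $h_1,\dots,h_k$, the expected measure of the $\ell$ with all vertices in $\mathcal G$ is then $\Omega(\zeta^N)$.

Keep only spanning probes, which leaves mass $\Omega(\zeta_0\zeta^N)$. Put $\zeta_1=\zeta_0\zeta^{N+1}$. Discard the outcomes in which two nodes are closer than $\zeta_1$, or a vertex fails one of the probes. This removes mass $O(\zeta_1+\varphi)$. We can thus fix nodes for which the remaining mass is at least $\zeta_1$. After translating $\ell$, we assume $r_{i0}=0$, so that $\ell$ is a vertex.

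Let $c_{ij}$ be the weights of the divided difference on the nodes $r_{ij}$, scaled so that $c_{i0}=1$. They have size $\zeta^{-O(1)}$ and annihilate the polynomials of degree at most $D$. Put $c_\omega=\prod_ic_{i\omega_i}$.

Moving a line along $h_i$ leaves $at_i+b$ unchanged, so the $i$-th divided difference annihilates $g_i(a,at_i+b)$. Hence $|R_i\sum_\omega c_\omega\Gamma(\ell_\omega)|\le\zeta^{-O(1)}\delta$ for each $i$. Since the probes span,

$$\Big|\sum_\omega c_\omega\Gamma(\ell_\omega)\Big|\le\zeta^{-O(1)}\delta.\tag{2}$$

Let $Z$ be the set of configurations with coordinates in $[-2,2]$ that have all vertices in $\mathcal G$ and satisfy (2). Each $h_i$ has density at most one in the plane. Therefore $\operatorname{meas}Z\ge\zeta_1$.

$\diamond$ *A new probe satisfies the relation on almost all of a box.* Write a configuration as $(\mathbf a,\mathbf b)$, where $\mathbf a,\mathbf b\in\mathbb R^{k+1}$ collect the first and second coordinates of $\ell,h_1,\dots,h_k$. Put $L_\omega(\mathbf y)=y_0+\sum_ir_{i\omega_i}y_i$, so that $\ell_\omega=(L_\omega(\mathbf a),L_\omega(\mathbf b))$.

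Take a new probe $(t,R,g)$ and put $\mathbf y=t\mathbf a+\mathbf b$. If $(\mathbf a,\mathbf b)\in Z$ and no vertex fails this probe, then (2) gives

$$\Big|\sum_\omega c_\omega\,g\big(L_\omega(\mathbf a),L_\omega(\mathbf y)\big)\Big|\le\zeta^{-O(1)}\delta.\tag{3}$$

We set

$$\zeta_2=\zeta\zeta_0\zeta_1,\qquad\zeta_3=\zeta\zeta_1\zeta_2,\qquad\gamma=\zeta_2^3\zeta_3 .$$

Call $\mathbf y$ *good* for the probe if (3) holds on a set of $\mathbf a\in[-2,2]^{k+1}$ of measure at least $\zeta_2/4$. The sum in (3) is a polynomial in $\mathbf a$. By the Remez inequality at $\mathbf a=(a,0,\dots,0)$, a good $\mathbf y$ satisfies

$$\Big|\sum_\omega c_\omega\,g(a,L_\omega(\mathbf y))\Big|\le\zeta^{-O(1)}\delta\qquad\text{for all }a\in[0,1].\tag{4}$$

Draw $(\mathbf a,\mathbf b)$ uniformly in $Z$, and $\mathbf v$ uniformly in $[-\gamma,\gamma]^{k+1}$. Given the probe, $\mathbf y$ has bounded support and density $\pi_t/\operatorname{meas}Z=O(1/\zeta_1)$. So the event $\pi_t(\mathbf y)<\zeta_2$ has probability $O(\zeta\zeta_0)$.

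Suppose that $\pi_t(\mathbf y)\ge\zeta_2$ and that $\mathbf y+\mathbf v$ is not good. Then either $\pi_t(\mathbf y+\mathbf v)<\zeta_2/2$, or the configurations with a failing vertex have measure at least $\zeta_2/4$ in the fibre over $\mathbf y+\mathbf v$. By Lemma 2, and for $\varphi\le\gamma$, this has probability

$$O\!\left(\frac1{\zeta_1}\Big(\frac\gamma{\zeta_2^2}+\frac\varphi{\zeta_2}\Big)\right)=O(\zeta\zeta_0\zeta_3).$$

By Markov's inequality, with probability $1-O(\zeta\zeta_0)$ over the configuration and the probe, all but a fraction $\zeta_3$ of the box $\mathbf y+[-\gamma,\gamma]^{k+1}$ is good. We then call the probe *successful*.

$\diamond$ *A successful probe is locally close to a polynomial.* For each $\omega\ne0$, choose a vector $\mathbf e_\omega$ with first coordinate $1$, with $L_\omega(\mathbf e_\omega)=0$ and with $|\mathbf e_\omega|\le1/\zeta_1$. Apply to the sum in (4) the $N-1$ difference operators with steps $\tau\mathbf e_\omega$. All terms with $\omega\ne0$ vanish. At a point with first coordinate $y$, what remains is $\Delta_\tau^{N-1}g(a,y)$.

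Put $\tau_0=\gamma\zeta_1/(2N)$ and fix $|\tau|\le\tau_0$. All the shifts involved have size at most $\gamma/2$. Consider the $y$ with $|y-y_0|\le\gamma/2$. Outside a set of measure $O(\zeta_3\gamma)=O(\zeta\zeta_2\tau_0)$, each is the first coordinate of a point whose $2^{N-1}$ shifts are all good. For these $y$,

$$|\Delta_\tau^{N-1}g(a,y)|\le\zeta^{-O(1)}\delta\qquad\text{for all }a\in[0,1].$$

We apply Lemma 3 at scale $\tau_0$ to each coordinate of $g$, for $D+1$ fixed values of $a$, and interpolate in $a$. This gives a polynomial $\tilde g(a,y)$ of bounded degree such that

$$\sup_{0\le a\le1}|g(a,y)-\tilde g(a,y)|\le\zeta^{-O(1)}\delta\tag{5}$$

for $|y-y_0|\le\tau_0/(8N)$, outside a set of $y$ of measure $O(\zeta\zeta_2\tau_0)$.

$\diamond$ *We recover $\Gamma$.* Draw a configuration uniformly in $Z$, and $k$ new independent probes $(t_i,R_i,g_i)$. Let $V$ be the square of half-side $\tau_0/(16N)$ centred at the base line $\ell$.

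The probability that $\mathcal G$ fills less than a fraction $\zeta_2$ of $V$ is $O(\zeta_2/\zeta_1)=O(\zeta\zeta_0)$. To see this, tile the plane by squares of side $\tau_0/(16N)$. In that event $\ell$ lies in a tile where $\mathcal G$ has density below $4\zeta_2$. These tiles contain measure $O(\zeta_2)$ of $\mathcal G$, and $\ell$ has density $O(1/\zeta_1)$.

The probes span with probability at least $\zeta_0$. So there is an outcome in which:

- the probes span and are all successful;
- $\mathcal G$ fills at least a fraction $\zeta_2$ of $V$;
- the lines failing each probe have measure at most $\varphi/(\zeta\zeta_0)$.

For $C$ large, the lines that fail a probe or meet an exceptional set of (5) form a fraction $O(\zeta\zeta_2)$ of $V$. On the rest of $\mathcal G\cap V$, which has measure $\zeta^{O(1)}$, we have

$$|R_i\Gamma(a,b)-\tilde g_i(a,at_i+b)|\le\zeta^{-O(1)}\delta\qquad\text{for all }i.$$

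Applying the left inverse of the stacked matrix gives $P$. □

## 5 Polynomial frames for matrices of bounded order

For a field $\rho$ of $2d\times k$ matrices, we define

$$\Sigma_\rho(\ell)=\mathbb E_x\big[\rho^T\rho\;1_{|\rho|\le1}\big],$$

where $\rho$ is evaluated at $[\ell,x]$. If the laws of the colour of $\rho$ on two lines are at distance $\epsilon$, then $\Sigma_\rho$ and $\Pr_x[|\rho|>1]$ differ on these lines by $O(\epsilon+\theta)$.

### 5.1 Polynomial regression on a cell

Let $\rho$ have bounded degree and $k<d$ columns. Cut $[0,1)$ into intervals of length $\lambda$, and let $I(x)$ be the one containing $x$. These intervals contain equally many points of $\mathcal X$.

A cell $\Omega$ of side $w$ is *steady* for $\rho$ if the following two conditions hold after rescaling.

i) For the colouring formed by $I(x)$ and the colour of $\rho$, we have $\int_{[0,1]\times[-1,2]}\|\mu_\ell-\mu_\Omega\|_1d\ell\le\theta$.

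ii) The points $(x,y)\in\mathcal X\times[-1,3]$ where the colour of $\rho$ is not constant over $a\in[0,1]$ have measure at most $\theta$, with the uniform probability on $\mathcal X$.

By (1), the quantity in i) has mean $O(\theta^{-q}\lambda^{-1}w^{1/6})$ over the cells. By counting break points, the quantity in ii) has mean $O(\theta^{-q}w)$. Both means are $O(\theta^2)$. Hence all but a fraction $O(\theta)$ of the cells are steady.

**Lemma 4.** *Consider a steady cell, rescaled to $U$, and a field $F$ with values in $\mathbb R^{2d}$. There is $C$, depending only on $d$ and the degrees of $\rho$ and $F$, with the following property. Let $\zeta<1/C$, $\varphi,\theta\le\zeta^C$ and $\eta\le\delta\le1$. Let $\mathcal G\subset U$ have measure at least $\zeta$, and suppose that each $\ell\in\mathcal G$ has a vector $\Gamma(\ell)$ with*

$$\Sigma_\rho(\ell)\succeq\zeta I,\qquad|\Gamma(\ell)|\le1/\zeta,\qquad\Pr_x\big[|\rho|\le1,\ |F-\rho\Gamma(\ell)|>\delta\big]\le\varphi.$$

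*Then some polynomial map $P$ of degree at most $C$ satisfies $|\Gamma-P|\le\zeta^{-C}\delta$ on a subset of $\mathcal G$ of measure at least $\zeta^C$.*

*Proof.* There is nothing to prove for $k=0$. Suppose that $|\Gamma-P|\le\sigma$ on a set $\mathcal G'\subset\mathcal G$ of measure $\zeta^{O(1)}$, where $\sigma\ge\delta$ and $P$ has bounded degree. Initially this holds with $P=0$ and $\sigma=1/\zeta$. We show how to replace $\sigma$ by $\zeta^{-O(1)}(\delta+\theta\sigma)$. Put

$$F'=(F-\rho P)/\sigma,\qquad\Gamma'=(\Gamma-P)/\sigma .$$

$\diamond$ *We build a probe.* Draw $t$ and $a^*$ independently and uniformly in $[0,1]$. Draw a colour $\kappa$ of $\rho$ from $\mu_\Omega$, conditioned on the interval $I(t)$. For each $y$, choose $x(y)\in\mathcal X\cap I(t)$ and consider the point

$$p(y)=\big(x(y),\ y+a^*(x(y)-t)\big).$$

Given $(t,a^*)$, we make $x(y)$ uniform. We couple it with $\kappa$ so that the colour of $\rho(a^*,p(y))$ equals $\kappa$ with the largest possible probability. One extra uniform random number realizes these couplings for all $y$.

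If $\kappa$ is a colour with $|\rho|\le1$, let $R$ be a fixed matrix of that colour and put $g(a,y)=F'(a,p(y))$. Otherwise put $R=0$ and $g=0$. By i), some line of $\mathcal G$ has $\|\mu_\ell-\mu_\Omega\|_1\le\theta/\zeta$. Hence $\mathbb E\,R^TR\succeq(\zeta/2)I$.

$\diamond$ *Few lines fail.* Take $\ell=(a,b)$ uniformly in $U$, and put $y=at+b$. The line of slope $a^*$ through $(t,y)$ has its intercept in $[-1,2]$, with density at most one given $(t,a^*)$. By i) and ii), the colour of $\rho(a,p(y))$ equals $\kappa$ with probability $1-O(\theta)$.

For a fixed $\ell$, the point $p(y)$ is $(x,at+b+s)$ with $s=a^*(x-t)$. The law of $(x,t,s)$ does not depend on $\ell$. We apply Lemma 1, with $\epsilon=\lambda$, to the joint colour of $(\rho,F')$. Its law at $(a,p(y))$ and its law along $\ell$ are at mean distance $O(\theta^{-q}\lambda^{1/6})=O(\theta)$.

Along a line of $\mathcal G'$, with probability at least $1-\varphi$, either $|\rho|>1$, or $|\rho|\le1$ and $|F'-\rho\Gamma'(\ell)|\le\delta/\sigma$. In the second case $|F'|\le d$, so the colour determines $\rho$ and $F'$ up to $\theta$. Consequently

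$$|g(a,at+b)-R\,\Gamma'(\ell)|\le\delta/\sigma+O(\theta)$$

on $\mathcal G'$, outside a set of expected measure $\varphi+O(\theta)$.

$\diamond$ *We iterate.* Proposition 1 approximates $\Gamma'$ by a polynomial $P'$ on a subset of measure $\zeta^{O(1)}$. Then $P+\sigma P'$ has the announced error. There is $j=O(d^3)$ with $\theta^j\le\eta$, so $j$ repetitions give the error $\zeta^{-O(1)}\delta$. As the number of repetitions is bounded, so are all the degrees and exponents. □

### 5.2 The structure theorem

A *$k$-frame* is an upper triangular $k\times k$ matrix $G(a,b)$ with polynomial entries and a constant nonzero diagonal. Its inverse is also polynomial.

**Theorem 2.** *Let $\beta(x,y)$ be a $2d\times d$ matrix with $|\beta|\le1$, whose last $d$ rows are $\eta I$. Assume that it is piecewise constant in $y$, with finitely many pieces. With the parameters of Section 3.1, each cell of side $1/X$ has a $d$-frame $G$ of degree $O(1)$ such that all lines of $U$, outside a set of measure $d/K$, satisfy*

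$$\Pr_x\big[|\beta G|>1\big]\le d/K,\qquad\Sigma_{\beta G}(\ell)\succeq K^{-O(1)}I,\tag{6}$$

*where $G$ is the frame of the cell containing $\ell$.*

*Proof.* We prove by induction the same statement for the first $k$ columns of $\beta$, with $k$-frames, cells of side $w^{2k}$, and $k/K$ in place of $d/K$. The case $k=0$ is empty.

Rescale a cell of step $k$. Let $G$ be its frame, let $\rho$ be the product of the first $k$ columns of $\beta$ with $G$, and let $F$ be column $k+1$. We consider only the lines that satisfy the induction statement. Choose $\zeta=K^{-O(1)}\le K^{-3}$ such that $\Sigma_\rho\succeq\zeta I$ on these lines.

Subdivide into cells of side $w$, discard those that are not steady, and rescale a steady one. Put $\varphi_0=\zeta^{C+1}$, where $C\ge2$ is given by Lemma 4.

$\diamond$ *We assign a level to each line.* Say that a line *admits* the integer $j\ge0$ if some vector $\Gamma$ satisfies

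$$\Pr_x\big[|\rho|\le1,\ |F-\rho\Gamma|>2^{-j}\big]\le j\varphi_0 .$$

Every line admits $0$, with $\Gamma=0$. Entry $d+k+1$ of $F-\rho\Gamma$ always equals $\eta$, and $\Pr_x[|\rho|\le1]\ge1/2$. So no line admits the first $j$ with $2^{-j}<\eta$.

The *level* of a line is the first $j$ such that it does not admit $j+1$. There are $O(\log u)$ levels. On a line of level $j$, put $\delta=2^{-j}\ge\eta$ and choose a witness $\Gamma(\ell)$. The conditions are semialgebraic, so the choice can be made measurable.

Let $E$ be the set of $x$ with $|\rho|\le1$ and $|F-\rho\Gamma(\ell)|\le\delta$. We have

$$\mathbb E_x[1_E\,\rho^T\rho]\succeq\tfrac\zeta2I,\qquad\Pr_x\big[x\in E,\ |F-\rho\Gamma'|>\delta/2\big]\ge\varphi_0\quad\text{for every }\Gamma'.\tag{7}$$

The first inequality holds because $j\varphi_0\le\zeta^C$. The second holds because $j+1$ is not admitted. Since $|\rho\Gamma(\ell)|\le2$ on $E$, the first also gives $|\Gamma(\ell)|\le1/\zeta$.

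$\diamond$ *We build a short list of frames.* For each level, apply Lemma 4 to the lines not yet covered, as long as their measure is at least $\zeta$. We obtain $K^{O(1)}$ polynomials. Outside a set of measure $O(\zeta\log u)$, each line has $|\Gamma-P|\le\zeta^{-C}\delta$ for a polynomial $P$ of its level.

For such a $P$, put $\sigma=(1+d\zeta^{-C})\delta$ and

$$G'=\begin{pmatrix}G&-GP/\sigma\\0&1/\sigma\end{pmatrix},\qquad\rho'=\big(\rho,\ (F-\rho P)/\sigma\big).$$

On a line covered by $P$, we have $|\rho'|\le1$ on $E$. Hence $\Pr_x[|\rho'|>1]\le k/K+\zeta^C$.

For $(z,z')\in\mathbb R^k\times\mathbb R$, let $J\ge0$ be defined by $J^2=\mathbb E_x\big[1_E\|\rho z+z'(F-\rho P)/\sigma\|^2\big]$. The two parts of (7) give

$$J\ge\sqrt{\zeta/2}\,\|z\|-\sqrt{2d}\,|z'|,\qquad J\ge\frac{\sqrt{\varphi_0}\,\delta}{2\sigma}|z'|.$$

For the second, take $\Gamma'=P(\ell)-\sigma z/z'$ when $z'\ne0$. Together they imply $\Sigma_{\rho'}(\ell)\succeq K^{-O(1)}I$.

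$\diamond$ *We keep one frame per cell.* Subdivide once more into cells $\Omega$ of side $w$. Call a line *typical* if $\|\mu_\ell-\mu_\Omega\|_1\le\theta$ for the colour of each listed $\rho'$. By (1), the other lines have measure $K^{O(1)}\theta$.

If a cell contains a typical covered line, give it the frame of one such line. Every typical line of that cell then satisfies the same two estimates, up to $O(\theta)$. Give the identity frame to all other cells.

The relative measure lost in this induction step is $O(\zeta\log u)+K^{O(1)}\theta\le1/K$. The probability of $|\rho'|>1$ is at most $(k+1)/K$. □

### 5.3 An illustrative example

The constraint that links $Y$ to the original variables in Corollary 1 has, at a point of the plane, the factor $(1,x,y)$. We ignore rounding and normalization, and take this as the only nonzero row in the upper half of $\beta$. A suitable frame is

$$G(a,b)=\begin{pmatrix}1&0&-b/\eta\\0&1&-a/\eta\\0&0&1/\eta\end{pmatrix}.$$

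On the line $(a,b)$, the first row of $\beta G$ is $(1,x,0)$, and the lower half of its last column is $(-b,-a,1)^T$. Both estimates in (6) follow. The frame follows the kernel vector $(-b,-a,1)^T$ as the line moves. Theorem 2 says that a polynomial frame does the same for any matrix function of bounded order.

## 6 Proof of the lower bound

We start from the usual factorization of slacks [15], with a convenient normalization.

**Lemma 5.** *Let $\mathcal R$ have type $(m,d)$. There are $d\times d$ matrices $0\preceq M_\nu(p)\preceq I$, for $0\le\nu\le m$ and $p\in\{0,\dots,u\}^2$, with the following property. If $v_{\mathcal R}(f)\ge u^{-1/2}$, then some $d\times d$ matrices $W_\nu$ satisfy*

$$f(p)-u^{-1/2}=\sum_\nu\|M_\nu(p)^{1/2}W_\nu\|^2\ \text{ for all }p,\qquad\sum_\nu\|W_\nu\|^2\le\sum_pf(p).\tag{8}$$

*Proof.* Choose a feasible lift of each $p$, and restrict $\mathcal R$ to the affine hull of these lifts. On this hull, $L_\nu$ annihilates the kernel of the sum of its values at the lifts. Remove this kernel and apply a congruence, so that the values $M_\nu(p)$ sum to the identity.

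The barycentre of the lifts is now strictly feasible. Semidefinite duality writes $f(p)-u^{-1/2}$ as a nonnegative constant plus $\sum_{\nu\ge1}\langle W_\nu W_\nu^T,M_\nu(p)\rangle$. We represent the constant by the scalar block $M_0(p)=(u+1)^{-2}$. Summing over $p$ gives the norm bound. Finally, we pad all matrices with zeros. □

*Proof of Theorem 1.* We may assume $1\le m\le u^c=K^{1/4}$. Suppose that every $f_{A,B}$ with $|A|,|B|\le u$ and integer minimum $1/4$ has $v_{\mathcal R}(f_{A,B})>u^{-1/2}$. We shall build a nonsingular matrix whose rank is smaller than its order.

For $x\in\mathcal X$ and $y\in[0,2]$, let $p(x,y)=(Xx,\lfloor\Lambda y\rfloor)$. This is a point of the grid. Put

$$\beta_\nu(x,y)=\begin{pmatrix}M_\nu(p(x,y))^{1/2}\\ \eta I\end{pmatrix},$$

with upper block zero for $y\notin[0,2]$. We apply Theorem 2 to each $\beta_\nu$.

$\diamond$ *We choose parallel lines.* Let $r=C'm$, where the integer $C'$ depends only on $d$ and is fixed below. Draw a cell of side $1/X$ uniformly, and let $G_\nu$ be its frames. Draw uniformly a slope $a$ and independent intercepts $b_1,\dots,b_r$ in this cell. Draw independent abscissas $x_1,\dots,x_r$ in $\mathcal X$, and put $s_j=b_j+1/(2\Lambda)$.

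With probability $1-O(m^2/K)>0$, the following hold for all indices:

i) the line $(a,s_j)$ lies in the cell and satisfies (6) for every $\nu$;

ii) $|\beta_\nu(x_j,ax_j+b_j)\,G_\nu(a,b_j)|\le1$ for every $\nu$;

iii) $|s_i-b_j|\ge1/(XK)$ for $i\ne j$.

Fix such an outcome, and put $A=\lfloor a\Lambda/X\rfloor$. For $b\in[0,1]$, any point $p=p(x,ax+b)$ satisfies

$$|p_2-Ap_1-\Lambda b|\le X.\tag{9}$$

Let $p^j=p(x_j,ax_j+b_j)$ and $B_j=p^j_2-Ap^j_1$. Then $|B_j|\le u$, and $f_{A,B_j}$ has integer minimum $1/4$, attained at $p^j$.

Let $W_{\nu j}$ be the matrices of Lemma 5 for $f_{A,B_j}$. Since $A=O(u^{0.9})$, we have $\sum_\nu\|W_{\nu j}\|^2\le u^6=\eta^{-2}$. By i), (8) and (9),

$$\sum_\nu\|G_\nu(a,s_i)^{-1}W_{\nu i}\|^2\le K^{O(1)}\sum_\nu\mathbb E_x\|\beta_\nu(x,ax+s_i)W_{\nu i}\|^2\le K^{O(1)}(4X^2+1).\tag{10}$$

$\diamond$ *We build a matrix of small rank.* Put $V_{\nu j}=M_\nu(p^j)^{1/2}G_\nu(a,b_j)$, and define the polynomials

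$$\Theta_{ij}(s)=\sum_\nu\|V_{\nu j}\,G_\nu(a,s)^{-1}W_{\nu i}\|^2-\Big(\Lambda(s-b_j)+B_j-B_i-\tfrac12\Big)^2+u^{-1/2}.$$

By (8), $\Theta_{ij}(b_j)=0$. Let $\Xi$ be the $r\times r$ matrix with entries

$$\Xi_{ij}=\frac{\Theta_{ij}(s_i)}{\Lambda(s_i-b_j)}=\frac{\Theta_{ij}(s_i)-\Theta_{ij}(b_j)}{\Lambda(s_i-b_j)}.$$

The matrices $G_\nu^{-1}$ are polynomials of bounded degree. So $\Theta_{ij}(s)$ is a sum of $O(m)$ terms $\alpha(i)\gamma(j)s^e$ with $e=O(1)$. We also have

$$\frac{s_i^e-b_j^e}{s_i-b_j}=\sum_{h=0}^{e-1}s_i^h\,b_j^{e-1-h}.$$

Hence $\Xi$ has rank $O(m)$, with a constant independent of $C'$. We fix $C'$ so that this rank is less than $r$.

$\diamond$ *This matrix is nonsingular.* For $i=j$ and $s=s_i$, the subtracted square in $\Theta_{ij}$ vanishes. Therefore

$$\Xi_{ii}\ge2u^{-1/2}=\Omega(X^{-5}).$$

For $i\ne j$, that square is at most $4X^2$ at $s=s_i$, by (9). With ii) and (10), we get $|\Theta_{ij}(s_i)|\le K^{O(1)}X^2$. By iii),

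$$|\Xi_{ij}|\le K^{O(1)}X^3/\Lambda=K^{O(1)}X^{-7}.$$

Since $r=O(K^{1/4})$, the matrix $\Xi$ is strictly diagonally dominant for $c$ small and $u$ large. So it has rank $r$, a contradiction. □

## 7 Conclusion

We have bounded what can be gained by strengthening the constraints of a quadratic convex reformulation. Suppose that the constraints are independent of the objective and consist of matrix inequalities of fixed order. Then no system of size polynomial in $\log u$ closes a constant fraction of the gap on all convex instances with two integer variables, whichever matrix $S$ is used. In this model, the size of an exact description is $O(\log u)$ for one variable and $u^{\Theta(1)}$ for two.

The exponent $c(d)$ given by the proof is very small, and we have not determined the best one. Corollary 2 shows that it cannot exceed $1$. The proof also needs the order $d$ to be fixed. In particular, it does not cover one semidefinite constraint on all the binary digits of the two variables.
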